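# Public Persuasion of Non-degenerate Stable Matching with $d$ Worlds Has Time Exponent $3d-1$ under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal observes one of $d$ possible worlds, signals the $2n$ agents of a two-sided market, and selects a matching that must be stable under their posterior beliefs. Shaki, Gan and Kraus (2025) showed that an optimal public policy can be computed in polynomial time when $d$ is fixed and the instance is non-degenerate. Their analysis gives the bound $n^{6d^2+O(1)}$. Under the same assumptions, we give a deterministic algorithm that runs in time $n^{3d-1+o(1)}$, up to a polynomial in the bit length of the numbers. We also prove that the exponent $3d-1$ is optimal for every fixed $d\ge2$, assuming the Strong Exponential Time Hypothesis (SETH). The algorithm extends to degenerate instances at an extra cost of $2^\kappa$, where $\kappa$ is the largest number of ties at a single belief. For markets with $T$ agent types and arbitrarily many worlds, we compute optimal public and private policies in time $2^{O(T^2)}$ times a polynomial. This is optimal, up to the constant in the exponent, under the Exponential Time Hypothesis (ETH).

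## 1. Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed principal influences other people's decisions by committing to a rule for disclosing what she knows. In stable matching (Gale and Shapley, 1962), two groups of agents must be paired so that no two agents would both leave their partners for each other. Shaki, Gan and Kraus (2025), henceforth SGK, joined the two models. The agents' values depend on a world that only the principal sees. She sends a signal and proposes a matching, and she wants to maximize her expected utility subject to stability.

The problem is NP-hard in general, and SGK found two tractable cases. One is public persuasion with a constant number of worlds on non-degenerate instances (their Theorem 5.10). The other is public or private persuasion with a constant number of agent types (their Theorems 4.6 and 6.3). We improve all three theorems and prove matching conditional lower bounds.

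| Setting | SGK | Our algorithm | Running time ruled out |
|---|---|---|---|
| public, fixed $d\ge2$, non-degenerate | $n^{6d^2+O(1)}$ | $n^{3d-1+o(1)}$ (Thm. 4.2) | $n^{3d-1-\varepsilon}$, under SETH (Thm. 4.7) |
| public, fixed $d$, tie number $\kappa$ | not covered | $2^\kappa n^{3d-1+o(1)}$ (Thm. 4.2) | |
| public or private, $T$ types, $d$ unbounded | LP of size $2^{\Omega(T^2\log T)}$ | $2^{O(T^2)}$ (Thm. 5.1) | $2^{o(T^2)}$, under ETH (Thm. 5.2) |

*Table 1: Old and new bounds. Polynomial factors in the bit length, and in the last row also in $d$ and $\log n$, are omitted.*

**Motivation.** Matching markets are often large even when the uncertainty is simple, for example high or low demand. The degree of the polynomial then matters. With two worlds, the earlier bound is $n^{24+O(1)}$ and ours is $n^{5+o(1)}$. Under SETH, each further world costs a factor of $n^3$ in the worst case, although it adds only $O(n^2)$ numbers to the input.

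### 1.1. Challenges and Contributions

There are about $n^3$ hyperplanes on which some agent is indifferent between two partners. They meet in $O(n^{3(d-1)})$ vertices of the belief simplex, and each vertex poses a matching problem of size $n^2$. The main difficulty is to show that both factors are necessary. With one belief coordinate, a market with $O(n)$ agents must react to about $n^3$ thresholds. The choice among its stable matchings must then perform a further search over about $n^2$ candidates.

- **A faster algorithm for few worlds.** For fixed $d$, we compute an optimal public policy in time $2^\kappa n^{3d-1+o(1)}$, up to a polynomial in the bit length. Non-degeneracy implies $\kappa\le d-1$. The algorithm combines known tools. It evaluates one posterior at a time, whereas SGK enumerate $d$-tuples of posteriors.

- **Optimality of the exponent.** Our main technical result is that, under SETH, the exponent $3d-1$ cannot be lowered for any fixed $d\ge2$, even on non-degenerate instances. The reduction is deterministic and uses $O(\log n)$-bit numbers. It also shows that the problem is W[2]-hard in $d$.

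- **Tight bounds for few types.** With $T$ types, the dependence $2^{O(T^2)}$ suffices for both public and private persuasion. When the number of worlds may grow, ETH rules out $2^{o(T^2)}$ for both.

### 1.2. Related Work

The closest work is SGK, and we know of no later improvement of their bounds. Their approach to few worlds extends that of Xu (2020), who used hyperplane arrangements and non-degeneracy for public persuasion without externalities. That problem is hard when the number of worlds is unrestricted (Dughmi and Xu, 2017). Splitting posteriors into extreme points of best-response regions is a standard step (Lipnowski and Mathevet, 2017; Castiglioni et al., 2020).

With strict preferences, maximum-weight stable matching reduces to minimum cut through the rotation poset (Irving, Leather and Gusfield, 1987). With ties it is NP-hard (Iwama et al., 1999). Using potential blocking pairs to impose precedence between rotations goes back to Irving and Leather (1986), and markets with quadratically many rotations are known (Gusfield and Irving, 1989). Our chains and links in Section 4 build on these ideas. Künnemann et al. (2019) proved quadratic SETH lower bounds for stable matching with $\omega(\log n)$ attributes. We likewise reduce from orthogonal vectors (Williams, 2005; Pătraşcu and Williams, 2010), but our dimension $d$ is constant.

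Without persuasion, Meeks and Rastegari (2020) gave fixed-parameter algorithms in the number of agent types. Miyazaki and Tamaki (2026) gave a $2^{O(n)}$ algorithm for maximum-cardinality stable matching with ties and incomplete lists. Theorem 5.2 shows that, under ETH, persuasion with many worlds admits no such bound.

## 2. Preliminaries

The market has sides $A$ and $B$ with $n$ agents each. A matching $M$ is a bijection between them, and $M(x)$ is the partner of $x$. A world $\omega\in\Omega$ is drawn from a full-support prior $\mu$, and $d=|\Omega|$. In world $\omega$, agent $x$ has value $v_x(y\mid\omega)$ for partner $y$, and the principal receives $u(M\mid\omega)=\sum_{(a,b)\in M}u(a,b\mid\omega)$. Values and utilities are integers and $\mu$ is rational, with at most $L$ bits per number.

For a belief $p\in\Delta(\Omega)$, we write $v_x(y\mid p)$ and $u(M\mid p)$ for the expectations. Given $M$ and $p$, agent $x$ *desires* $y$ if $v_x(y\mid p)>v_x(M(x)\mid p)$, and *rejects* $y$ if the reverse strict inequality holds. Two agents who desire each other *block* $M$. The matching is *stable at* $p$ if no pair blocks it.

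**Public Persuasion.** A public policy draws a signal from a finite set together with a matching, depending on $\omega$, and shows both to everyone. It is stable if the matching is always stable at the resulting posterior. By Bayes' rule, a stable public policy is equivalent to a finite list of triples $(\lambda_i,p_i,M_i)$ with $\lambda_i\ge0$, $\sum_i\lambda_ip_i=\mu$, and $M_i$ stable at $p_i$. The pair $(i,M_i)$ is sent in world $\omega$ with probability $\lambda_ip_i(\omega)/\mu(\omega)$. The principal's utility is $\sum_i\lambda_iu(M_i\mid p_i)$, and OPT denotes its maximum.

**Private Persuasion.** A private policy draws a matching $M$ and a signal $g_x$ for each agent $x$, who observes only $(g_x,M)$. It is stable if, in every outcome of positive probability, no two agents desire each other under their respective posteriors.

**Definition 2.1 (Non-degeneracy, SGK).** Give each agent $x$ a strict order $y_1,\dots,y_n$ of the other side, and form the $2n(n-1)$ vectors $\big(v_x(y_\ell\mid\omega)-v_x(y_{\ell+1}\mid\omega)\big)_{\omega\in\Omega}$, counted with multiplicity. The instance is *non-degenerate* if, for every choice of orders, any $d$ of these vectors are linearly independent.

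**Complexity Assumptions.** ETH states that 3-SAT on $\nu$ variables needs time $2^{\Omega(\nu)}$. SETH states that for every $\varepsilon>0$ there is a clause width for which SAT has no $O(2^{(1-\varepsilon)\nu})$ algorithm (Impagliazzo and Paturi, 2001). The notation $O_d(\cdot)$ hides a computable function of $d$.

## 3. Structure of Optimal Policies

### 3.1. Corners

Let $\mathcal H$ consist of the linear forms $p(\omega)$ for all $\omega$, and $v_x(y\mid p)-v_x(y'\mid p)$ for all agents $x$ and unordered pairs $y\ne y'$. Then $|\mathcal H|\le n^3+d$.

A *corner* is a belief that is the unique solution of $\sum_\omega p(\omega)=1$ together with $d-1$ equations $\phi(p)=0$, $\phi\in\mathcal H$. The set $\mathcal C$ of corners has size $O_d(n^{3(d-1)})$ and contains every point mass. Define
$$F(p)=\max\{u(M\mid p): M\text{ is stable at }p\}.$$
This is well defined, since a stable matching always exists.

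**Lemma 3.1.** OPT equals the value of the linear program
$$\max\ \sum_{p\in\mathcal C}\lambda_pF(p)\qquad\text{subject to}\qquad\sum_{p\in\mathcal C}\lambda_p\,p=\mu,\quad\lambda\ge0.\tag{1}$$

*Proof.* Every feasible solution gives a stable policy of the same value. Conversely, take a triple $(\lambda,p,M)$ of a stable policy. Let $Q$ be the polytope of beliefs $p'$ such that, for all $\phi\in\mathcal H$, we have $\phi(p')\ge0$ if $\phi(p)\ge0$, and $\phi(p')\le0$ if $\phi(p)\le0$.

An agent who does not desire $y$ at $p$ does not desire $y$ anywhere in $Q$. So $M$ is stable throughout $Q$. The vertices of $Q$ are corners, and $p$ is a convex combination $\sum_j\alpha_jp_j$ of them. Hence
$$u(M\mid p)=\sum_j\alpha_ju(M\mid p_j)\le\sum_j\alpha_jF(p_j).$$
Splitting every triple in this way gives a feasible solution of (1) that is at least as good as the policy. ∎

### 3.2. Ties

**Definition 3.2 (Tie number).** The *tie number* of an instance is
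$$\kappa=\max_{p\in\Delta(\Omega)}\ \sum_{x\in A\cup B}\big(n-|\{v_x(y\mid p):y\text{ on the other side}\}|\big).$$

**Lemma 3.3.** A non-degenerate instance has $\kappa\le d-1$.

*Proof.* Fix $p$ and sort each agent's potential partners by their value at $p$. The sum in Definition 3.2 counts the consecutive pairs of equal value. Their difference vectors are orthogonal to $p\ne0$, so any $d$ of them would be linearly dependent. ∎

The converse fails. Suppose that $n,d\ge2$, that one side has strict, world-independent values (such as fixed school priorities), and that the vectors of the other side satisfy the independence condition. The first side contributes only multiples of the all-ones vector, so the instance is degenerate. That side never has a tie, so the proof above still gives $\kappa\le d-1$.

## 4. Small Number of Worlds

### 4.1. Efficient Algorithm for Small $\Omega$

We use the following known results.

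- **(F1)** For strict complete preferences, $O(n^2)$ time suffices to compute the $A$-optimal stable matching, all rotations (of total size $O(n^2)$), and a digraph on the rotations with $O(n^2)$ arcs. The predecessor-closed sets of this digraph correspond bijectively to the stable matchings. The weight of a stable matching is that of the $A$-optimal one plus the weight changes of the rotations in its set (Gusfield and Irving, 1989, Chapter 3).
- **(F2)** A maximum-weight closed set in a digraph can be found by one maximum-flow computation in a network of linear size (Picard, 1976). With $m$ arcs and integer capacities at most $U$, this takes deterministic time $m^{1+o(1)}\log U$ (van den Brand et al., 2023, Theorem 1.1).
- **(F3)** Consider a feasible, bounded LP with $d$ equality constraints and nonnegative variables, and an oracle that finds a violated constraint of its dual. A basic optimal solution can be found with time and number of oracle calls polynomial in $d$ and the largest bit length of a coefficient (Grötschel, Lovász and Schrijver, 1988, Section 6.5).

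**Lemma 4.1.** For fixed $d$ and any corner $p$, a matching attaining $F(p)$ can be computed in time $2^\kappa n^{2+o(1)}\operatorname{poly}(L)$.

*Proof.* By Cramer's rule, the coordinates of $p$ have a common denominator with $O_d(L)$ bits. So we may treat the values and utilities at $p$ as integers of that length.

In each indifference class $E$ of each agent, choose one member to come first, and order the rest by index. This gives $\prod_E|E|\le\prod_E2^{|E|-1}\le2^\kappa$ strict profiles. A matching that is stable for one of them is stable at $p$. Conversely, if $M$ is stable at $p$, then it is stable for any such profile in which every $M(x)$ comes first in its class (cf. Manlove et al., 2002). We solve each profile by (F1) and (F2) and keep the best matching. ∎

> **Algorithm 1.**
> 1. List the corners by trying every set of $d-1$ forms in $\mathcal H$.
> 2. For each corner $p$, compute $F(p)$ and a matching $M_p$ attaining it.
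> 3. Find a basic optimal solution $\lambda$ of (1), and output the triples $(\lambda_p,p,M_p)$ with $\lambda_p>0$.

**Theorem 4.2.** For every fixed $d$, an optimal public policy with at most $d$ signals can be computed deterministically in time $2^\kappa n^{3d-1+o(1)}\operatorname{poly}(L)$. On non-degenerate instances, the time is $n^{3d-1+o(1)}\operatorname{poly}(L)$.

*Proof.* Algorithm 1 is correct by Lemma 3.1. Step 1 solves $O(n^{3d-3})$ linear systems of constant dimension. Step 2 meets the bound by Lemma 4.1. For Step 3 we use (F3) and answer each oracle call by scanning $\mathcal C$, in total time $n^{3d-3}\operatorname{poly}(L,\log n)$. A basic solution has at most $d$ positive entries. The last claim follows from Lemma 3.3. ∎

### 4.2. Readers and Chains

The lower bound uses two gadgets, each with $O(R)$ agents for an integer $R\ge4$. A *reader* extracts a number modulo $R$ from an input of size up to about $R^3$. A *chain* lets the principal choose among about $R^2$ positions.

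We call the agents in $A$ men and those in $B$ women. Each gadget has a set of *internal pairs*, and for now we specify values only for these. A value may be any affine function of $p$, since such a function is realized by using its values at the point masses as the values in the worlds. We clear denominators at the end.

Both gadgets contain a copy of the following structure. There are men $c_0,\dots,c_{R-2}$, indexed modulo $R-1$, and women $s_0,\dots,s_{R-1}$, indexed modulo $R$. By the Chinese remainder theorem, the pairs
$$e_q=(c_q,s_q),\qquad 1\le q\le R(R-1),$$
are distinct. Put $D=R(R-2)-1$. For $0\le z\le D$, the *window*
$$W_z=\{e_{z+1},\dots,e_{z+R-1}\}$$
is a partial matching. It covers all these men, and all these women except $s_z$.

**Readers.** A reader has an input $t$, which is an affine function of $p$. Its additional men are $a_0,\dots,a_{R-1}$ and a *hub* $h$. Its additional women are $o_0,\dots,o_{R-1}$, indexed modulo $R$. So it has $2R$ agents per side. The internal pairs are as follows, where $1\le q\le R(R-1)$ and $0\le i,j,l<R$.

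| Pair | Man's value | Woman's value |
|---|---|---|
| $e_q$ | $q(2t/R+R-1)-q^2$ | $1$ |
| $(a_l,s_j)$ | $Rj+l+1$ | $-l$ |
| $(a_l,o_{l+i})$ | $t-R^2i$ | $R^2(i+1)-t$ |
| $(h,o_j)$ | $0$ | $0$ |

The reader *outputs* $j\in\{0,\dots,R-1\}$ if its hub is matched to $o_j$.

**Lemma 4.3.** Let $t=R^2i^*+Rj^*+l^*+\theta$, with integers $0\le i^*\le R-3$ and $0\le j^*,l^*<R$, and with $0<\theta<1$. The reader has a perfect matching of internal pairs such that:

1. every other internal pair is rejected by one of its members;
2. the output is $(l^*+i^*)\bmod R$;
3. every $o_j$ not matched to the hub has value at least $1-\theta$ for her partner.

*Proof.* Put $z=\lfloor t/R\rfloor=Ri^*+j^*\le D$, so that $s_z=s_{j^*}$. Take the matching
$$W_z\ \cup\ \{(a_{l^*},s_{j^*}),\ (h,o_{l^*+i^*})\}\ \cup\ \{(a_l,o_{l+i^*}):l\ne l^*\}.$$
Property 2 is immediate. Property 3 holds because $R^2(i^*+1)-t\ge1-\theta$.

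Man $a_{l^*}$ has value $Rj^*+l^*+1$ for his partner, and every other $a_l$ has value $Rj^*+l^*+\theta$. Both are positive. We now check the internal pairs outside the matching.

- *Pairs $e_q$.* With $\zeta=t/R+(R-1)/2$, the man's value is $\zeta^2-(q-\zeta)^2$. The integers at distance less than $(R-1)/2$ from $\zeta$ are exactly $z+1,\dots,z+R-1$. So the man rejects every $e_q\notin W_z$.
- *Pairs $(a_l,s_j)$ with $j\ne j^*$.* The woman has value $1>-l$ for her partner, so she rejects.
- *Pairs $(a_l,s_{j^*})$.* If $l>l^*$, the woman rejects. If $l<l^*$, the man rejects, since $l+1<l^*+\theta$.
- *Pairs $(a_l,o_{l+i})$.* If $i>i^*$, the man's value is negative, so he rejects. If $i<i^*$, the woman's value is negative while her partner is worth at least $0$, so she rejects. If $i=i^*$, then $l=l^*$, and the man rejects because $\theta<1$.
- *Pairs $(h,o_j)$.* The woman rejects by property 3. ∎

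**Chains.** The additional men of a chain are $f_0,\dots,f_{R-3}$, and the additional women are $b_1,\dots,b_{R-3}$. So it has $2R-3$ agents per side. For a *position* $z=Ri+j\in\{0,\dots,D\}$ with $0\le j<R$, define the perfect matching
$$C_z=W_z\ \cup\ \{(f_i,s_j)\}\ \cup\ \{(f_r,b_{r+1}):r<i\}\ \cup\ \{(f_r,b_r):r>i\}.$$
The pair $(f_i,s_j)$ occurs only in $C_z$, and we call it the *marker* of $z$.

The internal pairs are those that occur in some $C_z$. The positions at which a given pair occurs form an interval, its *lifetime*. The lifetimes of the pairs containing a given agent partition $\{0,\dots,D\}$. If the lifetime of a pair starts at $\alpha$, the man's value is $-\alpha$ and the woman's value is $\alpha$. Thus men prefer earlier pairs and women prefer later ones.

For $z=Ri+j\ge1$, *step* $z$ changes $C_{z-1}$ into $C_z$ as follows.

- Man $c_z$ moves from $s_z$ to $s_{z-1}$.
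- If $j\ge1$, then $f_i$ moves from $s_{z-1}$ to $s_z$.
- If $j=0$, then $f_{i-1}$ moves from $s_{z-1}$ to $b_i$, and $f_i$ moves from $b_i$ to $s_z$.

In both cases $C_{z-1}\triangle C_z$ is a single cycle. It contains $s_{z-1}$ and both members of the marker of $z$.

**Lemma 4.4.** In $C_z$, every other internal pair is rejected by one of its members. Conversely, a perfect matching of internal pairs that no internal pair blocks equals some $C_z$.

*Proof.* A pair whose lifetime ends before $z$ is rejected by the woman. A pair whose lifetime starts after $z$ is rejected by the man.

For the converse, let $M$ be such a matching, and let $I(x)$ be the lifetime of the pair of $M$ containing $x$. Call $x$ *early*, *current* or *late* at $z$ according to whether $I(x)$ lies before $z$, contains $z$, or lies after $z$.

Let $(a,b)\in C_z$. If either agent is current at $z$, then $(a,b)\in M$ and both are. If $a$ is late and $b$ is early, they block $M$. So $C_z$ matches every late man to a late woman. There are equally many late men and late women, because $M$ pairs them with each other. Therefore partners in $C_z$ have the same status at $z$.

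Now let $x$ lie on the cycle of step $z$. The interval $I(x)$ cannot contain both $z-1$ and $z$. Hence $x$ is late at $z-1$ if and only if $x$ is not early at $z$. By the previous paragraph, this property passes along the cycle's edges from both $C_{z-1}$ and $C_z$. So it holds for the whole cycle or for none of it. In the first case, call the step *taken*.

Woman $s_z$ lies on the cycles of steps $z$ and $z+1$. So if step $z+1$ is taken, then step $z$ is taken. The taken steps are therefore $1,\dots,z^*$ for some $z^*\ge0$.

Finally, let $I(x)=[\alpha,\beta]$. If $\alpha\ge1$, then $x$ lies on the cycle of step $\alpha$, and this step is taken. If $\beta<D$, then $x$ lies on the cycle of step $\beta+1$, and this step is not taken. Thus $z^*\in I(x)$ for every $x$, which means that $M=C_{z^*}$. ∎

### 4.3. The Lower Bound

An instance of *$K$-Cover* consists of $K$ lists $(S^r_0,\dots,S^r_{N-1})$, $r=1,\dots,K$, of subsets of $[m]$. It asks whether one set can be chosen from each list so that their union is $[m]$. This is the $K$-orthogonal-vectors problem in set notation.

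Under SETH, $K$-Cover has no $O(N^{K-\varepsilon}\operatorname{poly}(m))$ algorithm for any fixed $K\ge2$ and $\varepsilon>0$ (Williams, 2005; Pătraşcu and Williams, 2010). Indeed, split the variables of a formula into $K$ equal blocks, and list the set of clauses satisfied by each assignment to each block.

**Reduction.** Let $d\ge2$, $k=3(d-1)$ and $K=k+2=3d-1$. Given a $K$-Cover instance, put
$$R=dN+2,\qquad Z=R^2(R-2),\qquad\delta=1/(2R^3).$$
Extend each of the first $k$ lists to length $R$ by repeating one of its sets. Let $Y_1,\dots,Y_D$ enumerate, with repetitions, all unions $S^{k+1}_i\cup S^{k+2}_j$. This is possible because $D\ge N^2$. The posterior will select sets from the first $k$ lists, and the matching will select one $Y_z$.

Let $\Omega=\{0,\dots,d-1\}$ with the uniform prior. For $\omega=1,\dots,d-1$, put
$$t_\omega(p)=\tfrac12+(Z-1)\,p(\omega).$$
The market is the disjoint union of the following gadgets:

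- three readers for each $\omega\ge1$, with inputs $t_\omega/R^2$, $t_\omega/R$ and $t_\omega$, numbered $1,\dots,k$ overall;
- one *master chain*;
- one *test chain* $(\gamma,r)$ for each $\gamma\in[m]$ and $r\in[k+1]$.

Thus $n=O(d^2mN)$. Two kinds of non-internal pairs connect the gadgets.

- **Links.** For each test chain and each $y\in\{1,\dots,D\}$, join the man of its marker of $y$ to the woman of the master chain's marker of $y$. His value is $-(y-\frac12)$ and hers is $y-\frac12$. These pairs are distinct because markers are distinct.
- **Locks.** Join man $f_0$ of test chain $(\gamma,r)$ to woman $o_j$ of reader $r'$ in two cases: when $r'<r$ and $\gamma\in S^{r'}_j$, and when $r'=r$ and $\gamma\notin S^r_j$. His value is $-\frac12$ and hers is $\delta$.

Every remaining pair has value $-R^5$ for both members. This is below all the values specified above, at every belief.

The principal's utility does not depend on the world. Markers of position $0$ are worth $0$, and so are internal pairs that are not markers. For $z\ge1$, the marker of $z$ is worth
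$$\begin{cases}1-m(z+1)&\text{in the master chain,}\\ z+1&\text{in test chain }(\gamma,r)\text{, if }r\le k\text{ or }\gamma\in Y_z,\\ z&\text{in test chain }(\gamma,k+1)\text{, if }\gamma\notin Y_z.\end{cases}$$
The utility of a test chain is therefore nondecreasing in its position. Every non-internal pair, including each link and lock, is worth $-n(D+1)$.

Call $p$ a *grid belief* if $(Z-1)p(\omega)$ is an integer for all $\omega\ge1$. Point masses are grid beliefs. At a grid belief, each reader input is a non-integer multiple of $1/(2R^2)$ in $(0,Z)$. Hence Lemma 4.3 applies with $1-\theta\ge1/(2R^2)>\delta$, and all values are multiples of $\delta$.

**Lemma 4.5.** If a cover exists, then $\mathrm{OPT}\ge1/d$. Otherwise $\mathrm{OPT}=0$. Both statements remain true if every $v_x(y\mid\omega)$ is changed by less than $\delta/2$.

*Proof.* We use only strict comparisons, either between world-independent values or at grid beliefs. Each has a margin of at least $\delta$, so it survives the perturbation.

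*Effect of links.* Suppose that a test chain is at position $w$ and the master chain is at position $z$. Both members of the marker of $y$ change partners at step $y$. So in the link for $y$, the man desires the woman if $w\ge y$ and rejects her otherwise. The woman desires the man if $z<y$ and rejects him otherwise. Consequently, some link blocks if $w>z$, and every link is rejected by a member if $w\le z$.

*Effect of locks.* Man $f_0$ changes partners at step 1. So he rejects his lock partners when his chain is at position $0$, and desires them otherwise. A woman matched to a hub desires all her lock partners.

Suppose that the readers output $j_1,\dots,j_k$. Let $r(\gamma)$ be the least $r\le k$ with $\gamma\in S^r_{j_r}$, or $k+1$ if there is none. By construction, chain $(\gamma,r)$ has a lock to the partner of some hub exactly when $r\ne r(\gamma)$.

Let *configuration* $z$ put the master chain and the $m$ chains $(\gamma,r(\gamma))$ at position $z$, and all other chains at position $0$. Its utility is $0$ for $z=0$. For $z\ge1$ its utility is
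$$1-\big|[m]\setminus(S^1_{j_1}\cup\dots\cup S^k_{j_k}\cup Y_z)\big|.\tag{2}$$

*Claim (1). If a matching $M$ of positive utility is stable at some belief, then a cover exists.*

No pair is worth more than $D+1$, so $M$ contains only internal pairs. Each reader therefore has an output, and each chain has a position by Lemma 4.4. Let $z$ be the position of the master chain. The locks force every chain $(\gamma,r)$ with $r\ne r(\gamma)$ to position $0$. The links force the other test chains to positions at most $z$. So $M$ is worth at most as much as configuration $z$. It follows that $z\ge1$ and that (2) is positive, which gives a cover.

*Claim (2). At any grid belief, the reader matchings of Lemma 4.3 together with any configuration $z$ form a stable matching.*

Internal pairs do not block, by Lemmas 4.3 and 4.4. Links do not block, since no test chain is ahead of the master chain. A lock whose woman is matched to a hub is rejected by the man, whose chain is at position $0$. Any other lock is rejected by the woman, whose partner is worth more than $\delta$. The remaining pairs are rejected by both members.

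Taking $z=0$ in Claim (2) shows that every point mass admits a stable matching of utility $0$. Full revelation thus gives $\mathrm{OPT}\ge0$. If there is no cover, Claim (1) gives $\mathrm{OPT}=0$.

*Claim (3). Every output tuple in $\{0,\dots,N-1\}^k$ is produced by the matchings of Lemma 4.3 at some grid belief.*

Suppose that $(Z-1)p(\omega)=R^2i+Rj+l$ with $0\le i<N$ and $0\le j,l<R$. The three readers of $\omega$ then have digits $(i^*,j^*,l^*)$ equal to $(0,0,i)$, $(0,i,j)$ and $(i,j,l)$. They output $i$, $j$ and $(l+i)\bmod R$, so any triple in $\{0,\dots,N-1\}^3$ can be obtained. The $d-1$ integers $R^2i+Rj+l$ sum to at most $(d-1)NR^2\le Z-1$. We can therefore put the remaining probability on world $0$.

If a cover exists, Claims (2) and (3) give a belief $p^*$ with a stable matching of utility $1$. Writing $\mathbf 1_\omega$ for the point mass on $\omega$, we have
$$\mu=\frac1d\,p^*+\sum_{\omega\in\Omega}\frac{1-p^*(\omega)}d\,\mathbf 1_\omega.$$
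Using matchings of utility $0$ at the point masses gives a stable policy of utility $1/d$. ∎

The instance constructed so far is degenerate. The next lemma repairs this deterministically while keeping the numbers short. Its proof is in the appendix.

**Lemma 4.6.** For $n,d\ge2$, one can compute in time $O_d(n^2\operatorname{polylog}n)$ integers $\Lambda$ and $\xi_x(y\mid\omega)$, each with $O_d(\log n)$ bits, such that $\|\xi\|_\infty<\Lambda/2$ and $\Lambda v+\xi$ is non-degenerate for every integer value function $v$.

**Theorem 4.7.** Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. No algorithm computes an optimal public policy for non-degenerate instances with $d$ worlds in time $n^{3d-1-\varepsilon}\operatorname{poly}(L)$. This holds even when $L=O(\log n)$, the prior is uniform, and the principal's utility is world-independent. The same bound applies to distinguishing $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1/d$ when utilities may be negative.

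*Proof.* We may assume $\varepsilon<1$. Build the market above from a $(3d-1)$-Cover instance. The function $v/\delta$ is integral, because point masses are grid beliefs. Replace $v$ by $\Lambda v/\delta+\xi$. By Lemma 4.6, the new instance is non-degenerate and has $L=O_d(\log n)$. It is a rescaling of $v+\delta\xi/\Lambda$, so Lemma 4.5 applies.

Hence a cover exists if and only if $\mathrm{OPT}\ge1/d$. By Claim (1), this is also equivalent to an optimal policy using a matching of positive utility. The construction takes time $O_d(n^2\operatorname{polylog}n)$, and $n=O_d(mN)$. An algorithm as in the statement would thus solve $(3d-1)$-Cover in time $O(N^{3d-1-\varepsilon/2}\operatorname{poly}(m))$, contradicting SETH. ∎

Adding one constant to all pair utilities does not change the optimal policies. So the bound for computing an optimal policy also holds with nonnegative utilities.

**Corollary 4.8.** Optimal public persuasion on non-degenerate instances is W[2]-hard when parameterized by $d$.

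*Proof.* Set Cover is W[2]-hard in the solution size (Downey and Fellows, 1999), and it is $K$-Cover with identical lists. Add at most four lists of empty sets so that $K=3d-1$ for some $d\ge2$. The reduction above is then a parameterized reduction. ∎

## 5. Small Number of Agent Types

In the type-based model of SGK, each side has $T$ nonempty types whose sizes are given in binary. Values $v_s(t\mid\omega)$ and utilities depend only on types. A matching is described by its table $X$, where $X(s,t)$ counts the pairs of types $s$ and $t$. The *subtype* of an agent is the ordered pair consisting of her own type and her partner's type. The number of worlds is now unrestricted.

### 5.1. Efficient Algorithm for Small $T$

We keep two ideas of SGK: replacing tables by vertices of the transportation polytope, and using one representative per subtype. Their signals specify preference orders, which gives at least $(T!)^{2T}$ profiles. Ours specify only a set of undesired types for each of $O(T)$ subtypes.

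**Theorem 5.1.** With $T$ types, an optimal public policy and an optimal private policy can each be computed in time $2^{O(T^2)}\operatorname{poly}(d,L,\log n)$.

*Proof.* Let $\mathcal V$ be the vertex set of the polytope of nonnegative tables whose row and column sums are the type sizes. Its vertices are integral, have forests as supports, and are determined by their supports. So $|\mathcal V|\le2^{T^2}$, the set can be listed within the time bound, and each $X\in\mathcal V$ has fewer than $4T$ subtypes.

Let $G$ assign to each subtype $\tau$ of $X$ a set $G_\tau$ of types from the opposite side. Call $(X,G)$ *safe* if, for all subtypes $\tau=(s,t)$ and $\tau'=(s',t')$ on opposite sides, $s'\in G_\tau$ or $s\in G_{\tau'}$. There are at most $2^{5T^2}$ safe pairs.

Our LP chooses, for each $\omega$, a distribution $\sigma(\cdot\mid\omega)$ over safe pairs so as to maximize the principal's expected utility. In the private case, for each $X$, each subtype $\tau=(s,t)$ of $X$, each set $E$ of opposite types and each $y\in E$, we require
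$$\sum_{G:\,G_\tau=E}\ \sum_\omega\mu(\omega)\,\sigma(X,G\mid\omega)\,\big(v_s(t\mid\omega)-v_s(y\mid\omega)\big)\ge0.\tag{3}$$
In the public case, we require the inner sum to be nonnegative for each such $G$ separately. Either LP can be solved within the time bound.

A feasible solution gives a stable policy. Fix one matching for each table $X$, and send $G_\tau$ to the agents of subtype $\tau$. In the public case, send all of $G$. By the constraints, these agents desire no type in $G_\tau$. Safety then excludes blocking pairs.

Conversely, take any stable policy. For each matching $M$ that it uses, consider the face of tables supported on the type pairs that occur in $M$. Let $X_M$ be a vertex of this face that maximizes $\sum_\omega\mathbb P(\omega,M)\,u(X\mid\omega)$. For each subtype $\tau$ of $X_M$, fix a representative agent who has subtype $\tau$ in $M$. Whenever the policy draws $(g,M)$, output $(X_M,G)$ instead, where $G_\tau$ is the set of types that the representative of $\tau$ does not desire at her posterior.

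This pair is safe, since otherwise two representatives would block $M$. Each LP constraint is a sum over observations $(g_x,M)$ of the relevant representatives, or over observations $(g,M)$ in the public case. Each term is the probability of the observation times a nonnegative difference of posterior values. So the constraints hold. By the choice of $X_M$, the utility does not decrease. ∎

### 5.2. A Lower Bound for Public and Private Signals

The next reduction packs a formula with $N$ variables into $O(\sqrt N)$ agents. Similar grouping arguments appear in Cygan et al. (2017) and Agrawal et al. (2019).

**Theorem 5.2.** Under ETH, neither an optimal public policy nor an optimal private policy can be computed in time $2^{o(T^2)}\operatorname{poly}(d,L,n)$, even when every type has a single agent.

*Proof.* Take a formula with $N$ variables in which every clause has at most three literals, on distinct variables, and every variable occurs at most three times. Under ETH, satisfiability of such formulas cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi and Zane, 2001; Tovey, 1984).

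*Reduction.* Greedily color the variables with seven colors so that variables sharing a clause have different colors. Split the color classes into $O(\sqrt N)$ *rows* of at most $\lceil\sqrt N\rceil$ variables each. Two clauses conflict if they meet a common row. Each clause has $O(\sqrt N)$ conflicts, so greedy coloring partitions the clauses into $O(\sqrt N)$ conflict-free *columns*. A row and a column then share at most one occurrence of a literal.

Create an agent in $A$ for each row and an agent in $B$ for each column. Give each of them a separate mate on the other side, and let $M^*$ pair all agents with their mates. Thus $n=T=O(\sqrt N)$. The worlds are $\omega_0$, one world $\omega_\ell$ for each literal $\ell$, and one world $\omega_{C,\ell}$ for each occurrence of a literal $\ell$ in a clause $C$. The prior is uniform, and $d=O(N)$.

Mates value each other at $0$. For an occurrence of $\ell$ in $C$, with row agent $a$ and column agent $b$, set
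$$v_a(b\mid\omega)=\begin{cases}-d&\omega=\omega_\ell,\\3d&\omega=\omega_{\neg\ell},\\1&\text{otherwise,}\end{cases}\qquad v_b(a\mid\omega)=\begin{cases}-d&\omega=\omega_{C,\ell'}\text{ with }\ell'\ne\ell,\\3d&\omega=\omega_{C,\ell},\\1&\text{otherwise.}\end{cases}$$
All other values are $-1$. The principal receives $1$ for each pair of $M^*$ in world $\omega_0$, and $0$ in all other cases.

*Correctness.* Suppose that the formula has a satisfying assignment, and choose a true literal $\ell(C)$ in each clause $C$. Let $S$ consist of $\omega_0$, the worlds $\omega_\ell$ of the true literals, and the worlds $\omega_{C,\ell(C)}$. Under the uniform belief on $S$, the pair of a chosen occurrence is rejected by its row agent. The pair of any other occurrence is rejected by its column agent. In both cases the value is $(-d+|S|-1)/|S|<0$. So $M^*$ is stable at this belief. The principal publicly announces whether $\omega\in S$, selects $M^*$ if so, and selects any stable matching otherwise. This earns $n/d$.

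Conversely, suppose that $M^*$ is stable under some beliefs $p_x$, which may differ between agents. For a clause $C$, its column agent's values for the row agents of its literals have a positive sum in every world. So she desires the row agent $a$ of some literal $\ell\in C$. By stability, $a$ does not desire her, and this forces $p_a(\omega_\ell)>p_a(\omega_{\neg\ell})$. Now give each variable the truth value whose world its row agent considers more likely, breaking ties arbitrarily. This assignment satisfies every clause.

Hence, if the formula is unsatisfiable, no stable public or private policy ever selects $M^*$, and the optimum is at most $(n-1)/d$. Since $T^2=O(N)$, the theorem follows. ∎

## 6. Conclusion

Under SETH, optimal public persuasion on non-degenerate instances has time exponent exactly $3d-1$ for every fixed $d\ge2$. Under ETH, the dependence on the number of types is $2^{\Theta(T^2)}$ for both kinds of signaling when the number of worlds is unrestricted.

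Our lower bounds concern exact optimization. Once the principal's total utility is normalized to $[0,1]$, their gaps are only inverse polynomial, so faster algorithms with constant additive error remain possible. The bound for types also uses a growing number of worlds, and it does not determine the best dependence on $T$ when $d$ is fixed.

## Appendix A. Omitted Proof

*Proof of Lemma 4.6.* Regard the $2n^2d$ values as indeterminates. Each condition of Definition 2.1 says that some $d\times d$ determinant $\Phi$ is nonzero. Its rows are differences along distinct edges of a disjoint union of paths, with one path per agent. Such differences can be prescribed arbitrarily, so $\Phi$ is a nonzero polynomial. It is homogeneous of degree $d$, and it is a sum of at most $J=2^dd!$ signed monomials.

We apply the prime-power test of Grigoriev and Karpinski (1987) and Ben-Or and Tiwari (1988). Assign the first $2n^2d$ primes $\pi_\nu$ to the indeterminates. Distinct monomials take distinct positive values at $(\pi_\nu)_\nu$. Since a Vandermonde matrix on distinct positive nodes is invertible, each $\Phi$ is nonzero at one of the $J$ points $(\pi_\nu^j)_\nu$, $j=1,\dots,J$.

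We next combine these points into one that works for every $\Phi$. Let $\psi_\nu$ be the univariate polynomial of degree less than $J$ with
$$\psi_\nu(j)=(J-1)!\,\pi_\nu^j\qquad(j=1,\dots,J).$$
The denominators in Lagrange's formula are $\pm(j-1)!\,(J-j)!$, and they divide $(J-1)!$. So $\psi_\nu$ has integer coefficients, each with $O_d(\log n)$ bits. Let $\Gamma$ be the largest sum of absolute coefficients of any $\psi_\nu$, and put $H=J\Gamma^d$.

By homogeneity, each $\Phi\circ\psi$ is nonzero at some $j$. It is thus a nonzero integer polynomial whose coefficients are at most $H$ in absolute value. A nonzero integer root would divide its lowest nonzero coefficient, so $H+1$ is not a root. Hence $\xi=\psi(H+1)$ satisfies $\Phi(\xi)\ne0$ for every $\Phi$.

Put $\Lambda=J\|\xi\|_\infty^d+1$. Then $\|\xi\|_\infty<\Lambda/2$ and $0<|\Phi(\xi)|<\Lambda$. For every integer $v$,
$$\Phi(\Lambda v+\xi)\equiv\Phi(\xi)\not\equiv0\pmod\Lambda,$$
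so $\Lambda v+\xi$ is non-degenerate. All the numbers have $O_d(\log n)$ bits. They are obtained from a prime sieve followed by $O_d(1)$ arithmetic operations per indeterminate, which gives the stated running time. ∎
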